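# Recalibrating an Arbitrary Density Prior: Adaptive Posterior Contraction Rates on $[0,1]^d$ under Wasserstein Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

We give one explicit modification that applies to every prior on densities on the unit cube: with a small probability, a prior draw is multiplied by a random dyadic histogram. The modification does not depend on the sample size. Whenever Bayes' formula defines the new posterior, it contracts under every Wasserstein-$p$ metric, $1\le p<\infty$, at a rate that adapts to the box dimension $k$ of the true distribution. The constants do not depend on the original prior. The rate is exactly minimax for $k>2p$, and minimax up to a logarithm for $k=2p$ and an iterated logarithm for $k<2p$.

If the original prior meets the usual supremum-norm conditions for a Hellinger rate $\epsilon_n$, that rate is kept. For $d\ge3$, $p<2d/(d-2)$ and true densities bounded above and below, the Wasserstein rate then improves to $n^{-1/d}\epsilon_n^{1-2/d}$. This gives a single prior that attains the exact minimax rate over low entropy classes with $k>2p$ and, for those $d$ and $p$, over positive Hölder densities of every smoothness. A second prior, which depends on $n$ and on an upper bound for the smoothness, covers all $d$ and $p$ up to logarithms. These results answer a question of Jacobs, Patel, Bhattacharya and Pati.

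## 1 Introduction

For $1\le p<\infty$, the Wasserstein distance between two distributions on the unit cube is

$$W_p(\mu_1,\mu_2)=\Big(\inf_\pi\int\|x-y\|_2^p\,d\pi(x,y)\Big)^{1/p},$$

where $\pi$ runs over their couplings. We study how fast a posterior based on $Y_1,\dots,Y_n\overset{iid}{\sim}P_0$ approaches $P_0$ in this distance.

The frequentist benchmarks are known up to logarithms. If the support of $P_0$ has box dimension $k$, the minimax rate is $n^{-1/\max(k,2p)}$ (Fournier & Guillin, 2015; Singh & Póczos, 2018; Weed & Bach, 2019). If $P_0$ has a positive density of smoothness $s$ and $d\ge3$, it is $n^{-(s+1)/(2s+d)}$ (Niles-Weed & Berthet, 2022). The latter is polynomially faster than the Hellinger rate $n^{-s/(2s+d)}$.

There are two main routes to a posterior contraction rate (PCR) under $W_p$. The first is the prior mass and testing method of Ghosal et al. (2000), which Chae et al. (2021) adapted to $W_p$ on the line. It covers many priors. However, it needs a Kullback–Leibler approximation of $P_0$, and the rate it returns is no faster than the rate in that approximation. Hoffmann et al. (2015) explain why this method loses for metrics unlike the Hellinger distance. In deconvolution, Rousseau & Scricciolo (2023) combine it with an inversion inequality and obtain adaptive rates for a univariate mixing distribution.

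The second route uses conjugacy. Camerlenghi et al. (2022) obtained Wasserstein PCRs for the Dirichlet process, and Passeggeri et al. (2026) improved them to the rates of Fournier and Guillin. Jacobs et al. (2025) proved that a Dirichlet histogram, with a resolution chosen from $n$, $d$ and $p$, is minimax up to logarithms over all distributions on the cube. This route needs no assumption on $P_0$, but prior beliefs must be expressed through Dirichlet parameters.

Jacobs et al. are motivated by a statistician who wants to use prior knowledge and still be protected if it is wrong. They close by asking whether a Bayesian model can adapt, at the minimax Wasserstein rate, to low entropy or to a smooth density. We show that such protection is available for every prior on densities, and we answer their question affirmatively.

### 1.1 Contributions

Given a prior $\Lambda$ on densities and $\eta\in(0,1)$, we construct a *recalibrated* prior $\Pi\ge(1-\eta)\Lambda$. It is within total variation distance $\eta$ of $\Lambda$.

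1. **Protection for every prior (Theorem 1).** Suppose $P_0$ has box dimension $k$ and the posterior is almost surely defined. Then the PCR is $n^{-1/k}$ for $k>2p$, $n^{-1/2p}\log^{1/p}n$ for $k=2p$, and $(n^{-1}\log\log n)^{1/2p}$ for $k<2p$. No prior mass or entropy condition is placed on $\Lambda$. The case $k=d$ is the unconstrained problem.

2. **From Hellinger rates to Wasserstein rates (Theorem 2).** Suppose $\Lambda$ satisfies the three conditions of Ghosal et al. in the supremum-norm form of van der Vaart & van Zanten (2009). Then $\Pi$ keeps the Hellinger rate $\epsilon_n$. For $k>2$ its $W_1$ rate is $n^{-1/k}\epsilon_n^{1-2/k}$. For $k=d\ge3$ and densities bounded above and below, the same rate holds for all $p<2d/(d-2)$, a range that always includes $p=2$.

3. **Adaptation (Theorems 3 and 4).** One prior, free of $n$, $p$, $k$ and $s$, has the rates in item 1. It also has the exact rate $n^{-(s+1)/(2s+d)}$ over positive Hölder densities, for every $s>0$, $d\ge3$ and $p<2d/(d-2)$. A second prior, depending on $n$ and an integer $r$, adapts up to logarithms for every $d$, $p$, $k$ and $s\le r+1$.

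4. **Limits (Propositions 1 and 2).** Mixing $\Lambda$ with a safe prior chosen in advance, such as the Bayesian histogram, cannot protect every $\Lambda$. The iterated logarithm in item 1 cannot be avoided by a modification that is free of $n$.

The main idea is to make $\Pi$ dominate a fixed multiple of its own image under a random reweighting. A density that fits the data badly on a simple set then always has a competitor with comparable prior weight and much larger likelihood. As a result, for every data set, posterior draws obey the deviation inequalities that the true distribution obeys with high probability.

Several ingredients have precedents. Verdinelli & Wasserman (1998) and Berger & Guglielmi (2001) surround a parametric model with nonparametric perturbations in order to test it. Stability of a prior under a shift is central to Castillo & Rousseau (2015), and Ray & van der Vaart (2020) enlarge a prior in one direction to correct one functional. Błasiok et al. (2024) derive calibration of a loss minimizer from the absence of cheap improvements. Our Bayes factor is a mixture of likelihood ratios as in Robbins (1970). The prior in Theorem 4 is a piecewise polynomial relative of the spike-and-slab Pólya trees of Castillo & Mismer (2021). To our knowledge, the guarantee uniform in $\Lambda$, the transfer theorem and the joint adaptation are new.

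Section 2 defines the priors and Section 3 the notions of contraction. Section 4 states the theorems and derives them from five lemmas. Section 5 discusses the cost of recalibration. Section 6 proves the lemmas and Section 7 concludes.

## 2 Recalibrated Priors

### 2.1 General Notations

We work on $\Omega=[0,1)^d$. Lebesgue measure is $|\cdot|$ and the empirical measure is $\mathbb P_n$. The Hellinger distance is given by $h^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Constants in $\lesssim$ never depend on $n$, on $\Lambda$, or on the member $P_0$ of the class under discussion.

The set $\Omega$ is the *box* of depth $0$. A box of depth $i$ has two children, obtained by halving coordinate $1+(i\bmod d)$. The boxes of depth $jd$ are the dyadic cubes of side $2^{-j}$, and they form the family $\mathcal D_j$.

A *dyadic set* $S$ is a finite union of boxes. Its size $\tau(S)\ge1$ is the least number of leaves of a finite splitting tree in which $S$ is a union of leaves. There are at most $4^m$ such trees with $m$ leaves, so

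$$\#\{S:\tau(S)=m\}\le8^m. \tag{1}$$

Suppose $S$ is a union of cubes of $\mathcal D_j$ and meets $N_i$ cubes of $\mathcal D_i$. Splitting only the ancestors of its cubes gives

$$\tau(S)\le1+d\sum_{i=1}^jN_i. \tag{2}$$

### 2.2 Recalibrated Prior Definition

Fix a finite Borel measure $\nu$ on $\Omega$. Let $\Lambda$ be the law of a jointly measurable random probability density with respect to $\nu$.

A *reweighting* is a pair $g=(S,\beta)$, where $S$ is a dyadic set and $\beta=\pm2^{-a}$ for an integer $a\ge1$. It acts on a distribution $P$ with density $f$ by

$$T_gf=\frac{(1+\beta1_S)f}{1+\beta P(S)}.$$

Give $g$ the probability $w(g)=c_w\,256^{-\tau(S)}a^{-3}$. By (1), the normalizing constant satisfies $c_w\ge1$.

The recalibrated prior $\Pi$ is the law of $f=T_{g_M}\cdots T_{g_1}q$, where independently

$$q\sim\Lambda,\qquad \Pr(M=m)=(1-\eta)\eta^m\quad(m\ge0),\qquad g_1,g_2,\dots\overset{iid}{\sim}w.$$

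Thus $f$ is $q$ times a histogram, and $f=q$ when $M=0$. Since $M$ is geometric,

$$\Pi=(1-\eta)\Lambda+\eta\sum_gw(g)\,\Pi\circ T_g^{-1}. \tag{3}$$

Let $\mathcal L(f)=\prod_{l\le n}f(Y_l)$. The posterior $\Pi_n\propto\mathcal L\cdot\Pi$ is *defined* at a sample if $0<\int\mathcal L\,d\Pi<\infty$. This holds almost surely if $P_0\ll\nu$ and the draws from $\Lambda$ are positive. Appendix 8.1 shows that it holds at every sample if $\nu$ is Lebesgue measure and

$$\int(\sup q/\inf q)^n\,d\Lambda(q)<\infty. \tag{4}$$

### 2.3 Two Default Priors

In this subsection $\nu$ is Lebesgue measure.

**The prior $\Pi^*$.** For $j\ge0$ let $V_j$ be the space of polynomials of degree less than $2^j$ in each variable, with the supremum norm. Choose a $1/8$-net $\mathcal N_j$ inside its unit ball, with at most $17^{2^{jd}}$ points. A *code* consists of integers $b\ge1$ and $I\ge0$ and of pairs $(j_i,\chi_i)$, $1\le i\le I$, with $\chi_i\in\mathcal N_{j_i}$. Give it probability proportional to $\exp(-b^2-8\sum_i2^{j_id})$, and put

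$$\Phi=b\sum_{i=1}^I2^{-i}\chi_i.$$

Let $\Lambda^*$ be the law of $e^\Phi/\int e^\Phi$, and let $\Pi^*$ be its recalibration with $\eta=1/2$. Since $\|\Phi\|_\infty\le b$, condition (4) holds for all $n$.

**The prior $\Gamma_{n,r}$.** Let $n\ge2$ and $r\ge0$ be integers. Put $\bar m=d\lceil\log_2n\rceil$ and $\mathcal U=\{i/(2n):0<i<2n\}$. Consider the polynomial densities on $\Omega$ of total degree at most $r$ with values in $[1/2,2]$, and let $\mathcal V$ be a minimal $1/n$-net inside this set for the supremum norm. There is $c_0=c_0(d,r)$ such that

$$2^{\bar m+1}(1+\#\mathcal U+\#\mathcal V)\le K:=n^{c_0}.$$

Each box $B$ of depth $i\le\bar m$ receives two labels, a split in $\mathcal U$ and a shape in $\mathcal V$. Either label may be blank. All labels are independent, and each non-blank value has odds

$$\omega_i=n^{-\kappa(i+1)},\qquad\kappa=4c_0+8,$$

against the blank.

The *reference density* of a box is the shape of the smallest box that contains it and has a non-blank shape, rescaled to that box. It is uniform if there is no such box. Starting from $\Omega$, each box of depth at most $\bar m$ passes a fraction $\theta_B$ of its mass to its first child. This fraction is the split label if there is one, and otherwise the fraction given by the reference density. On a box of depth $\bar m+1$, the density is proportional to the reference density.

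The resulting prior $\Gamma_{n,r}$ is supported on finitely many positive bounded densities, so its posterior is always defined.

## 3 Notions of Minimax Posterior Contraction

**Definition 1.** A sequence $r_n$ is a *uniform PCR* over a class $\mathcal C$ under $W_p$ if

$$\sup_{P_0\in\mathcal C}\mathbb E_{P_0}\Pi_n\big(W_p(P,P_0)>M_nr_n\big)\to0\quad\text{whenever }M_n\to\infty.$$

It is a *strong PCR* if this supremum is $O(n^{-3})$ when $M_n$ is a sufficiently large constant.

For a strong PCR, Markov's inequality shows that the posterior mass exceeds $1/n$ with probability $O(n^{-2})$. A constant multiple of each strong PCR below is therefore minimax-conscious in the sense of Jacobs et al. (2025, Definition 1). By their Lemmas 1 and 2, it holds almost surely and cannot be faster than the minimax rate.

We use two families of classes. For $0<k\le d$ and $L\ge1$, the low entropy class is

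$$\mathcal E(k,L)=\big\{P_0:\ \#\{A\in\mathcal D_j:P_0(A)>0\}\le L2^{jk}\text{ for all }j\big\}.$$

The support is unknown, and $\mathcal E(d,1)$ contains every distribution on $\Omega$. For $s,R>0$, the smooth class $\mathcal H(s,R)$ consists of the Lebesgue densities with $\|\log f_0\|_{C^s}\le R$. Here $C^s$ is the Hölder space defined with $\lceil s\rceil-1$ derivatives.

For each $j$, the class $\mathcal E(k,L)$ contains all laws on some $2^{-j}$-separated set of $2^{\lfloor jk\rfloor}$ points. The packing bound of Singh & Póczos (2018, Theorem 2) and a two-point argument give the first lower bound below. The second is from Niles-Weed & Berthet (2022, Theorem 3). The minimax risks under $W_p$ are at least of order

$$n^{-1/\max(k,2p)}\ \text{ on }\mathcal E(k,L),\qquad\max\big(n^{-\frac{s+1}{2s+d}},n^{-1/2}\big)\ \text{ on }\mathcal H(s,R). \tag{5}$$

## 4 Posterior Contraction Results

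For $t\ge0$ and $n^{-1/2}\le\epsilon\le1$, put

$$\xi=t+\log(1/\eta)+\log\log(32n),\qquad
\psi_{p,k}(\epsilon)=\begin{cases}n^{-1/2}&k<2p,\\ n^{-1/2}\log(2+n\epsilon^2)&k=2p,\\ n^{-p/k}\epsilon^{1-2p/k}&k>2p.\end{cases}$$

Our first result allows $\Lambda$ to be arbitrarily wrong.

**Theorem 1.** *Let $1\le p<\infty$. There is $C=C(d,p,k,L)$ with the following property. For all $\nu$, $\Lambda$, $\eta$, $n$ and $t$, and every $P_0\in\mathcal E(k,L)$ under which the recalibrated posterior is almost surely defined,*

$$\mathbb E_{P_0}\Pi_n\Big(W_p^p(P,P_0)>C\big[\psi_{p,k}(1)+\sqrt{\xi/n}\big]\Big)\le2e^{-t}.$$

The second result shows what is gained when $\Lambda$ is good. For a bounded function $\phi$ write $q_\phi=e^\phi/\int e^\phi d\nu$.

**Assumption 1.** *The prior $\Lambda$ is the law of $q_\Phi$ for a random bounded function $\Phi$, and $P_0$ has density $f_0=q_{\phi_0}$. There are numbers $n^{-1/2}\le\tilde\epsilon\le\epsilon\le1$ and a set $\mathbb B$ of functions such that*

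1. *$\Pr(\|\Phi-\phi_0\|_\infty\le\tilde\epsilon)\ge e^{-n\tilde\epsilon^2}$;*
2. *$\Pr(\Phi\notin\mathbb B)\le e^{-4n\tilde\epsilon^2}$;*
3. *$\mathbb B$ is covered by at most $e^{n\epsilon^2}$ supremum-norm balls of radius $\epsilon$.*

**Theorem 2.** *Under Assumption 1, the following hold outside a set whose expected recalibrated posterior mass is at most $2e^{-t}+C_\eta e^{-n\tilde\epsilon^2}$.*

*(a) $h(P,P_0)\le C_\eta\epsilon$.*

*(b) If $P_0\in\mathcal E(k,L)$ and $p\ge1$, then $W_p^p(P,P_0)\lesssim\psi_{p,k}(\epsilon)+\sqrt{\xi/n}$.*

*(c) If $\nu$ is Lebesgue measure, $1/F\le f_0\le F$, $p\ge1$ and $p(d-2)<2d$, then*

$$W_p(P,P_0)\lesssim\psi_{1,d}(\epsilon)+\sqrt{\xi/n}.$$

*The constants depend only on $d,p,\eta$, and on $k,L$ in (b) and $F$ in (c).*

Without recalibration, Assumption 1 gives no $W_1$ rate better than $\epsilon$. To see this, take $\phi_0=0$ and the nonrandom function $\Phi(x)=\epsilon x_1$.

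Theorem 2 applies directly to existing results. For example, van der Vaart & van Zanten (2009, Theorem 3.1) verify Assumption 1 for a randomly rescaled squared exponential Gaussian process. For each $\phi_0\in C^s$, their $\epsilon$ is $n^{-s/(2s+d)}$ times a power of $\log n$. After recalibration, this prior therefore attains the second rate in (5) up to logarithms, under $W_1$ and $W_2$ and in every dimension.

Part (b) combines low entropy with smoothness. Let $\nu$ be the volume measure of a known compact manifold of dimension $k\ge3$. Then (b) turns $\epsilon\asymp n^{-s/(2s+k)}$ into the $W_1$ rate $n^{-(s+1)/(2s+k)}$ of Divol (2022).

**Theorem 3.** *The single prior $\Pi^*$ has the following uniform PCRs under $W_p$.*

*(a) Over every $\mathcal E(k,L)$, for every $1\le p<\infty$:*

$$n^{-1/k}\ \ (k>2p),\qquad n^{-1/2p}\log^{1/p}n\ \ (k=2p),\qquad\Big(\frac{\log\log n}{n}\Big)^{1/2p}\ \ (k<2p).$$

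*(b) Over every $\mathcal H(s,R)$, for every $1\le p<\infty$ with $p(d-2)<2d$:*

$$n^{-\frac{s+1}{2s+d}}\ \ (d\ge3),\qquad n^{-1/2}\log n\ \ (d=2),\qquad\Big(\frac{\log\log n}{n}\Big)^{1/2}\ \ (d=1).$$

*In each part, the first two rates are strong PCRs.*

The first rate in each part matches (5) with no logarithmic factor. Both the histogram rate of Jacobs et al. and the adaptive frequentist rate of Niles-Weed & Berthet (2022, Theorem 2) carry such a factor. The last theorem removes the restriction on $p$ at the price of logarithms.

**Theorem 4.** *For every $d\ge1$ and $1\le p<\infty$, the rates (5) multiplied by $\log^3n$ are strong PCRs for $\Gamma_{n,r}$, over every $\mathcal E(k,L)$ and over every $\mathcal H(s,R)$ with $s\le r+1$.*

The proofs rest on five lemmas. We say that $P$ *fits the sample* if

$$n\Big(\sqrt{P(S)}-\sqrt{\mathbb P_n(S)}\Big)^2\le45\big(\tau(S)+\xi\big)\quad\text{for every dyadic set }S.$$

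If $P$ and $P_0$ both fit the sample, then

$$\Big|\sqrt{P(S)}-\sqrt{P_0(S)}\Big|\le14\sqrt{\frac{\tau(S)+\xi}{n}}\quad\text{for every dyadic set }S. \tag{6}$$

**Lemma 1.** *(a) For every $\Lambda$, at every sample where the recalibrated posterior is defined, $\Pi_n(P\text{ fits the sample})\ge1-e^{-t}$.*

*(b) Every $P_0$ fits a sample drawn from it with probability at least $1-e^{-t}$.*

**Lemma 2.** *Under Assumption 1, $\mathbb E_{P_0}\Pi_n(h(P,P_0)>C_\eta\epsilon)\le C_\eta e^{-n\tilde\epsilon^2}$.*

**Lemma 3.** *Let $P$ and $P_0$ be distributions satisfying (6) and $h(P,P_0)\le\rho\epsilon$, where $n^{-1/2}\le\epsilon\le1$. The bounds in Theorem 2(b) and 2(c) hold under the conditions on $P_0$ and $p$ stated in those parts. The constants depend on $\rho$ in place of $\eta$.*

**Lemma 4.** *For each $s$ and $R$ there are $\tilde\epsilon\asymp\epsilon\asymp n^{-s/(2s+d)}$ such that, for large $n$, $\Lambda^*$ satisfies Assumption 1 at every $P_0\in\mathcal H(s,R)$.*

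**Lemma 5.** *Under $\Gamma_{n,r}$, each of the following holds outside a set of expected posterior mass $O(n^{-3})$, uniformly in $P_0$.*

*(a) For all boxes $B$ of depth at most $\bar m$, $|\sqrt{P(B)}-\sqrt{P_0(B)}|\le\delta:=C_{d,r}\,n^{-1/2}\log^2n$.*

*(b) If $P_0\in\mathcal H(s,R)$, $s\le r+1$ and $J=\lceil(2s+d)^{-1}\log_2n\rceil$, the density of $P$ is a polynomial of degree at most $r$ on each cube of $\mathcal D_{J+1}$.*

*Proof of Theorems 1 and 2.* By Lemma 1, (6) holds outside a set of expected posterior mass at most $2e^{-t}$. Since $h\le\sqrt2$, Lemma 3 with $\epsilon=1$ gives Theorem 1. Lemmas 2 and 3 together give Theorem 2. ∎

*Proof of Theorem 3.* The posterior is always defined, so Theorem 1 applies to (a). For (b), use Lemma 4 and Theorem 2(c) with $F=e^R$. When $d\ge3$,

$$\psi_{1,d}\big(n^{-s/(2s+d)}\big)=n^{-(s+1)/(2s+d)}.$$

Letting $t\to\infty$ slowly gives the uniform PCRs. Taking $t=3\log n$ gives the strong ones, because then $\sqrt{\xi/n}$ is negligible for $k\ge2p$ in (a) and for $d\ge2$ in (b). ∎

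For the next proof and for Section 6, define

$$u_j=\sum_{A\in\mathcal D_j}\frac{P(A)-P_0(A)}{|A|}1_A.$$

Splitting the following sum where $2^{jk}=n\epsilon^2$ gives

$$\sum_{j\ge1}2^{-jp}\min\big(\epsilon,2^{jk/2}n^{-1/2}\big)\lesssim\psi_{p,k}(\epsilon). \tag{7}$$

*Proof of Theorem 4.* We work on the events of Lemma 5 and use the transport bounds recalled in Lemma 6 below.

Let $P_0\in\mathcal E(k,L)$ and $jd\le\bar m$. By Cauchy–Schwarz,

$$\|u_j\|_1=2\sum_{A\in\mathcal D_j}(P_0(A)-P(A))_+\le4\delta\sum_{A\in\mathcal D_j}\sqrt{P_0(A)}\le4\delta\sqrt{L2^{jk}}.$$

Also $\|u_j\|_1\le2$ for all $j$. Lemma 6(a) and (7) give $W_p^p\lesssim\psi_{p,k}(1)\log^2n+n^{-p}$, which proves the first claim.

Now let $P_0\in\mathcal H(s,R)$. By equivalence of norms on polynomials, there is an integer $c=c(d,r)\geq 1$ with the following property. On a cube of $\mathcal D_{J+1}$, the supremum norm of a polynomial of degree at most $r$ is at most twice its largest absolute average over subcubes in $\mathcal D_{J+c}$.

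For large $n$ we have $(J+c)d\le\bar m$ and $\delta2^{(J+c)d/2}\le1$. Lemma 5(a) then gives $\|u_j\|_\infty\lesssim\delta2^{jd/2}$ for $j\le J+c$. On each cube of $\mathcal D_{J+1}$, apply the polynomial inequality to the difference between $f$ and a Taylor polynomial of $f_0$. This yields

$$\|f-f_0\|_\infty\lesssim\|u_{J+c}\|_\infty+2^{-Js}\lesssim\delta2^{Jd/2}.$$

Hence $\|u_j\|_\infty\lesssim\delta2^{\min(j,J)d/2}$ for all $j$. Lemma 6(b) and (7) give $W_p\lesssim\psi_{1,d}(n^{-s/(2s+d)})\log^2n$. ∎

## 5 Using Prior Information

A practitioner may encode any beliefs in $\Lambda$, from a single guessed density to a large hierarchical model. The number $\eta$ is the probability reserved for correcting those beliefs.

The cost is small in two senses. Write $\Pi=(1-\eta)\Lambda+\eta\Pi'$, and let $m_\Pi$, $m_\Lambda$ and $m_{\Pi'}$ be the marginal densities of the sample.

First, $m_\Pi\ge(1-\eta)m_\Lambda$. On every data sequence, the cumulative logarithmic prediction loss therefore increases by at most $-\log(1-\eta)$.

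Second, the posterior weight of $\Pi'$ is at most $\eta m_{\Pi'}/((1-\eta)m_\Lambda)$. If the data come from the practitioner's own model, the expected total variation distance between the two posteriors is thus at most $\eta/(1-\eta)$, for every $n$.

It is essential that the added component $\Pi'$ be built from $\Lambda$. A prior that is right about fine detail and wrong about coarse proportions can defeat any safeguard chosen in advance.

**Proposition 1.** *Let $G_n$ be any sequence of priors on Lebesgue densities, and let $\eta\in(0,1)$. There is a prior $\Lambda$ such that the posterior $\tilde\Pi_n$ of $(1-\eta)\Lambda+\eta G_n$ satisfies*

$$\sup_{P_0:\,f_0\le4}\mathbb E_{P_0}\tilde\Pi_n\big(W_1(P,P_0)\ge1/16\big)\to1.$$

The iterated logarithm is the price of keeping an arbitrary belief at all sample sizes. For $0\le\theta\le1$, let $Q_\theta$ have density $2(1+\theta)$ on $\{x_1<1/4\}$, density $2(1-\theta)$ on $\{x_1\ge3/4\}$, and density zero elsewhere.

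**Proposition 2.** *Let $\tilde\Pi$ be a prior on Lebesgue densities that does not depend on $n$ and gives mass $\pi_0>0$ to $Q_0$. Put $\theta_n=\sqrt{\log\log n/(2n)}$. For infinitely many $n$ and all $p\ge1$,*

$$\mathbb E_{Q_{\theta_n}}\tilde\Pi_n\big(W_p^p(P,Q_{\theta_n})\ge2^{-p-1}\theta_n\big)\ge\pi_0/32.$$

Thus, when $d<2p$, no prior free of $n$ at total variation distance less than one from $\delta_{Q_0}$ improves on the unconstrained rate of Theorem 1. Both propositions are proved in the appendix.

## 6 Proofs of Auxiliary Lemmas

### 6.1 Technical Tools

We use two published transport bounds.

**Lemma 6.** *Let $1\le p<\infty$.*

*(a) For all $P$ and $P_0$, $W_p^p(P,P_0)\le d^{p/2}\sum_{j\ge1}2^{-(j-1)p}\|u_j\|_1$.*

*(b) If both have bounded Lebesgue densities and $f_0\ge1/F$, then $W_p(P,P_0)\le C_{d,p,F}\sum_{j\ge1}2^{-j}\|u_j\|_p$.*

Part (a) is Proposition 1 of Weed & Bach (2019), with the depth sent to infinity. Part (b) is Proposition 1 of Niles-Weed & Berthet (2022) for the Haar basis, since the Haar component $u_j-u_{j-1}$ has $L^p$ norm at most $2\|u_j\|_p$.

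We need a version of (b) that is insensitive to spikes of $P$. It follows from a Calderón–Zygmund stopping argument.

**Lemma 7.** *Let $1/F\le f_0\le F$, let $P$ be any distribution, and put $v_j=\min(1,|u_j|)$. Then*

$$W_p(P,P_0)\le C_{d,p,F}\sum_{j\ge1}2^{-j}\|v_j\|_p.$$

*Proof.* Call a dyadic cube *stopped* if it is maximal among those with $|P(A)-P_0(A)|>|A|$. Stopped cubes are disjoint, and $\Omega$ is not stopped. The parent of a stopped cube $A$ fails this inequality, so $P(A)\le2^d(F+1)|A|$. Let $O_i$ be the union of the stopped cubes in $\mathcal D_i$. Then $|O_i|\le\|v_i\|_p^p$.

Define $P'$ to equal $(P(A)/P_0(A))P_0$ on each stopped cube $A$, and to equal $P$ elsewhere. Moving mass only inside stopped cubes gives

$$W_p(P,P')\lesssim\Big(\sum_i2^{-ip}|O_i|\Big)^{1/p}\le\sum_i2^{-i}\|v_i\|_p.$$

On stopped cubes, the density of $P'$ is bounded by a constant. If a dyadic cube $A$ lies in no stopped cube, then $P'(A)=P(A)$ and $|P(A)-P_0(A)|\le|A|$. So $P'$ has a bounded density, and the functions $u_j'$ formed from $P'$ satisfy

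$$|u_j'|\le v_j+C\sum_{i\le j}1_{O_i},\qquad\text{hence}\qquad\|u_j'\|_p\lesssim\sum_{i\le j}\|v_i\|_p.$$

Apply Lemma 6(b) to $P'$ and exchange the two sums. ∎

### 6.2 Proof of Lemma 1

For a distribution $P$, define the Bayes factor

$$\mathrm{BF}(P)=\sum_{g=(S,\beta)}w(g)\,\frac{(1+\beta)^{n\mathbb P_n(S)}}{(1+\beta P(S))^n}.$$

If $P$ has density $f$, then $\mathrm{BF}(P)\mathcal L(f)=\sum_gw(g)\mathcal L(T_gf)$. Integrating $\mathcal L$ against (3) gives

$$\int\mathcal L\,d\Pi\ge\eta\int\mathrm{BF}\cdot\mathcal L\,d\Pi,\qquad\text{that is,}\qquad\int\mathrm{BF}\,d\Pi_n\le1/\eta. \tag{8}$$

Independence of the observations gives $\mathbb E_{P_0}\mathrm{BF}(P_0)=1$. By Markov's inequality, both parts of the lemma follow if we show that $\mathrm{BF}(P)\le e^t/\eta$ implies that $P$ fits the sample.

Fix $S$, and write $x=\mathbb P_n(S)$ and $y=P(S)$. We may assume $x\ne y$. Put

$$D=\frac{n(x-y)^2}{x+y}\ \ge\ n(\sqrt x-\sqrt y)^2.$$

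If $D\le1$ there is nothing to prove, so let $D>1$. Put $\lambda=|x-y|/(2(x+y))\le1/2$. Choose the integer $a\ge1$ with $\lambda/2<2^{-a}\le\lambda$, and let $\beta=\operatorname{sign}(x-y)2^{-a}$. Since $\lambda^2=D/(4n(x+y))\ge1/(8n)$, we have $a\le\frac12\log_2(32n)\le\log(32n)$.

For $|\beta|\le1/2$ we have $\log(1+\beta)\ge\beta-\beta^2$. Therefore

$$x\log(1+\beta)-\log(1+\beta y)\ge|\beta||x-y|-\beta^2x\ge\frac{|\beta||x-y|}{2}\ge\frac{D}{8n}.$$

Keeping only the term $g=(S,\beta)$ in $\mathrm{BF}(P)$ gives $256^{-\tau(S)}a^{-3}e^{D/8}\le e^t/\eta$. Hence

$$D\le8\big(\tau(S)\log256+3\log\log(32n)+\log(1/\eta)+t\big)\le45(\tau(S)+\xi).\qquad∎$$

### 6.3 Proof of Lemma 2

We combine a summability argument as in Barron & Cover (1991) with the predictive argument of Walker (2004).

Suppose $\|\phi-\phi'\|_\infty\le\sigma$. Hoeffding's lemma, applied to each factor, gives

$$\int\frac{q_\phi^2}{q_{\phi'}}d\nu=\int e^{\phi-\phi'}q_\phi\,d\nu\int e^{\phi'-\phi}q_\phi\,d\nu\le e^{\sigma^2}. \tag{9}$$

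The squared Hellinger distance is at most the Kullback–Leibler divergence, which is at most the logarithm of the left side. So $h(q_\phi,q_{\phi'})\le\sigma$.

*The denominator.* For a set $\mathcal C$ of parameters, let $Z(\mathcal C)=\int_{\mathcal C}\mathcal L(f)/\mathcal L(f_0)\,d\Pi$, and let $Z$ be the total integral. Restrict it to $M=0$ and $\|\Phi-\phi_0\|_\infty\le\tilde\epsilon$. Jensen's inequality and (9) give $\mathbb E_{P_0}Z^{-1}\le e^{2n\tilde\epsilon^2}/(1-\eta)$. With probability at least $1-e^{-n\tilde\epsilon^2}$ we thus have

$$Z\ge(1-\eta)e^{-3n\tilde\epsilon^2}. \tag{10}$$

*The sieve.* A sequence $\mathbf g=(g_1,\dots,g_m)$ has prior probability $\pi(\mathbf g)=(1-\eta)\eta^m\prod_iw(g_i)$. By (1), $\sum_gw(g)^{1/2}<\infty$. By dominated convergence, some $\gamma=\gamma(\eta)\in(1/2,1)$ satisfies $\eta^\gamma\sum_gw(g)^\gamma<1$. Consequently $\sum_{\mathbf g}\pi(\mathbf g)^\gamma<\infty$.

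Put $c_1=4/(1-\gamma)$ and $\mathcal G=\{\mathbf g:\pi(\mathbf g)\ge e^{-c_1n\tilde\epsilon^2}\}$. Then

$$\#\mathcal G\le e^{c_1n\tilde\epsilon^2},\qquad\pi(\mathcal G^c)\le C_\eta e^{-4n\tilde\epsilon^2}.$$

Since $\mathbb E_{P_0}Z(\mathcal C)=\Pi(\mathcal C)$, the set $\{\mathbf g\notin\mathcal G\}\cup\{\Phi\notin\mathbb B\}$ contributes at most $C_\eta e^{-n\tilde\epsilon^2}$ to the expected posterior mass on the event (10).

*The remaining parameters.* These are covered by at most $e^{(c_1+1)n\epsilon^2}$ cells. In each cell, $\mathbf g$ is fixed and $\Phi$ lies in one ball of radius $\epsilon$. Reweighting by $\mathbf g$ adds the fixed function $\sum_i\log(1+\beta_i1_{S_i})$ to $\Phi$. The densities of a cell therefore lie in a Hellinger ball of radius $\epsilon$. By convexity of $h^2$, so do their mixtures.

Suppose a cell $\mathcal C$ contains a density at distance more than $\rho\epsilon$ from $f_0$, where $\rho>2$. Then all these mixtures are at distance at least $(\rho-2)\epsilon$ from $f_0$. Adding the observation $Y_l$ multiplies $Z(\mathcal C)$ by $\bar f(Y_l)/f_0(Y_l)$, where $\bar f$ is one such mixture, determined by the earlier observations. The square root of this factor has conditional mean $1-h^2(\bar f,f_0)/2$. Hence

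$$\mathbb E_{P_0}Z(\mathcal C)^{1/2}\le e^{-(\rho-2)^2n\epsilon^2/2}.$$

We have $\Pi_n(\mathcal C)\le(Z(\mathcal C)/Z)^{1/2}$. On (10), all such cells together contribute at most

$$(1-\eta)^{-1/2}\exp\Big\{\Big(c_1+\tfrac52-\tfrac12(\rho-2)^2\Big)n\epsilon^2\Big\}.$$

For large $\rho=\rho(\eta)$ this is at most $C_\eta e^{-n\epsilon^2}$. ∎

### 6.4 Proof of Lemma 3

*Low entropy.* Let $S$ be the union of the cubes $A\in\mathcal D_j$ with $P_0(A)>P(A)$. These cubes and their ancestors have positive $P_0$-mass, so (2) gives $\tau(S)\lesssim2^{jk}$. By (6),

$$\|u_j\|_1=2(P_0(S)-P(S))\le4\Big|\sqrt{P_0(S)}-\sqrt{P(S)}\Big|\lesssim2^{jk/2}n^{-1/2}+\sqrt{\xi/n}.$$

Also $\|u_j\|_1\le2h(P,P_0)\lesssim\epsilon$. Lemma 6(a) and (7) now give the bound in Theorem 2(b).

*Bounded densities.* The distance $W_p$ increases with $p$, and the permitted range extends beyond $2$. We may therefore assume $p>2$. Put $H=n\epsilon^2\ge1$. Fix $j$, let $N=2^{jd}$, and let $z_1\ge\dots\ge z_N$ be the numbers

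$$\sqrt n\,\Big|\sqrt{P(A)}-\sqrt{P_0(A)}\Big|,\qquad A\in\mathcal D_j,$$

in decreasing order. Coarsening decreases the Hellinger distance, so

$$\sum_mz_m^2\lesssim H. \tag{11}$$

We claim that also

$$z_m^2\lesssim\log(eN/m)+\xi/m. \tag{12}$$

Among the first $m$ cubes, choose $m'=\lceil m/2\rceil$ on which $P-P_0$ has the same sign, and let $S$ be their union. By (2),

$$\tau(S)\le1+d\sum_{i\le j}\min(m,2^{id})\lesssim m\log(eN/m).$$

Write $\sigma=z_m/\sqrt n$, and recall that $(FN)^{-1}\le P_0(A)\le F/N$. If the common sign is positive, then

$$P(S)\ge P_0(S)+2\sigma m'(FN)^{-1/2}+m'\sigma^2\ge\Big(\sqrt{P_0(S)}+\sigma\sqrt{m'}/F\Big)^2.$$

If it is negative, then

$$\sqrt{P_0(S)}-\sqrt{P(S)}\ge\frac{P_0(S)-P(S)}{2\sqrt{P_0(S)}}\ge\frac{\sigma m'(FN)^{-1/2}}{2\sqrt{m'F/N}}=\frac{\sigma\sqrt{m'}}{2F}.$$

In both cases (6) yields (12).

Let $m_0=\min(N,\lceil H\rceil)$. For $m>m_0$, (11) gives $z_m\lesssim1$, so these indices contribute at most a constant times $m_0$ to $\sum z_m^p$. For $m\le m_0$ we use (12) and the convergence of $\sum m^{-p/2}$. Together,

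$$\sum_mz_m^p\lesssim m_0\log^{p/2}(eN/m_0)+\xi^{p/2}.$$

For $x\ge0$ and $0\le y\le F$ we have $\min(1,|x-y|)\le(2\sqrt F+1)|\sqrt x-\sqrt y|$. It follows that

$$\|v_j\|_p\lesssim n^{-1/2}N^{1/2-1/p}\Big(m_0^{1/p}\log^{1/2}(eN/m_0)+\sqrt\xi\Big).$$

The condition $p(d-2)<2d$ says exactly that $\alpha=1-d(1/2-1/p)$ is positive. Lemma 7 gives

$$\sqrt n\,W_p(P,P_0)\lesssim\sqrt\xi\sum_{j\geq 1}2^{-\alpha j}+\sum_{2^{jd}\le H}2^{j(d/2-1)}+H^{1/p}\sum_{2^{jd}>H}2^{-\alpha j}\log^{1/2}\frac{e2^{jd}}{H}.$$

The first term is $O(\sqrt\xi)$. The third is at most a constant times $H^{1/p-\alpha/d}=H^{1/2-1/d}$. In each of the cases $d=1$, $d=2$ and $d\ge3$, the second and third terms are $O(\sqrt n\,\psi_{1,d}(\epsilon))$. ∎

### 6.5 Proof of Lemma 4

Let $\phi_0=\log f_0$ and $b=\lceil4R\rceil$. Jackson's theorem on the cube (Timan, 1963) states that the supremum distance from $\phi_0$ to $V_j$ is at most $C_{s,d}R2^{-js}$. For $i\ge1$, let $j_i$ be the least index for which some $\phi_i\in V_{j_i}$ satisfies $\|\phi_0-\phi_i\|_\infty\le b2^{-i-3}$. Then $j_i$ is nondecreasing and $2^{j_i}\lesssim2^{i/s}$.

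We construct a code whose partial sums $\Phi_i$ satisfy $\|\phi_0-\Phi_i\|_\infty\le b2^{-i-2}$. This holds for $\Phi_0=0$. Given $\Phi_{i-1}$, the function $(\phi_i-\Phi_{i-1})/(b2^{-i})$ lies in the unit ball of $V_{j_i}$. Choose $\chi_i\in\mathcal N_{j_i}$ within $1/8$ of it. Then $\Phi_i=\Phi_{i-1}+b2^{-i}\chi_i$ has error at most $b2^{-i-3}+b2^{-i-3}$, as required.

Given $\sigma\in(0,1]$, stop at the first $I$ with $b2^{-I-2}\le\sigma$. Then $\sum_{i\le I}2^{j_id}\lesssim\sigma^{-d/s}$, so

$$\Pr(\|\Phi-\phi_0\|_\infty\le\sigma)\ge\exp(-C_{s,R,d}\,\sigma^{-d/s}).$$

The first condition of Assumption 1 thus holds when $\tilde\epsilon$ is a large multiple of $n^{-s/(2s+d)}$.

Since $\sum_j(17e^{-4})^{2^{jd}}<1/2$, the square roots of the code probabilities are summable. Let $\mathbb B$ consist of the functions having a code of probability at least $e^{-10n\tilde\epsilon^2}$. It has at most $e^{10n\tilde\epsilon^2}$ elements, and $\Pr(\Phi\notin\mathbb B)\lesssim e^{-5n\tilde\epsilon^2}$. The other two conditions follow for large $n$, with $\epsilon=\sqrt{10}\,\tilde\epsilon$. ∎

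### 6.6 Proof of Lemma 5

*(a)* Fix a box $B$ of depth at most $\bar m$ that contains $n_B\ge1$ observations. Let $\hat\theta$ be the fraction of them in its first child. Condition on all labels except the split label of $B$. The likelihood is then proportional to $\exp\{-n_B\,\mathrm{kl}(\hat\theta,\theta_B)\}$, where $\mathrm{kl}$ is the Bernoulli Kullback–Leibler divergence.

Some $u\in\mathcal U$ lies within $1/(2n)$ of $\hat\theta$, and it satisfies

$$n_B\,\mathrm{kl}(\hat\theta,u)\le\frac{n(\hat\theta-u)^2}{u(1-u)}\le1.$$

The odds of all values of the label, including the blank, sum to at most $2$. So the conditional posterior probability of $n_B\,\mathrm{kl}(\hat\theta,\theta_B)>x$ is at most $2e^{1-x}/\omega_{\bar m}$. Take $x$ to be a large multiple of $\log^2n$. A union bound shows that $n_B\,\mathrm{kl}(\hat\theta,\theta_B)\le x$ for all these boxes, with posterior probability $1-O(n^{-3})$.

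The squared Hellinger distance is at most $\mathrm{kl}$. For either child $B'$ of $B$ we therefore get

$$\Big|\sqrt{P(B')}-\sqrt{\mathbb P_n(B')}\Big|\le\Big|\sqrt{P(B)}-\sqrt{\mathbb P_n(B)}\Big|+\sqrt{x/n}.$$

This also holds when $n_B=0$. Iterating from $\Omega$ bounds the left side by $\bar m\sqrt{x/n}\lesssim n^{-1/2}\log^2n$ at all depths up to $\bar m$. Finally, compare $\mathbb P_n$ with $P_0$ by Lemma 1(b), using $\eta=1/2$, $t=3\log n$ and $\tau(B)\le\bar m+1$.

*(b)* Let $n$ be large, so that $i=Jd<\bar m$, and fix $A\in\mathcal D_J$. Let $\zeta$ denote a labelling of the boxes contained in $A$, including $A$. Let $o(\zeta)$ be the product of the odds of its labels. Call $\zeta$ *bad* if a box strictly inside $A$ has a non-blank label. It suffices to show that no $A$ has a bad labelling.

The labelling $\zeta$ affects only the conditional density $f(\cdot\mid A)$. The other labels affect this conditional density only through the reference density $\varrho$ inherited from above $A$, which has at most $K$ possible values. Given the other labels, the posterior of $\zeta$ is proportional to $o(\zeta)\ell(\zeta,\varrho)$, where

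$$\ell(\zeta,\varrho)=\prod_{l:\,Y_l\in A}\frac{f(Y_l\mid A)}{f_0(Y_l\mid A)},\qquad\mathbb E_{P_0}\ell(\zeta,\varrho)=1.$$

The odds of all labellings sum to at most $e^{K\omega_0}\le e$. Those of the bad labellings thus sum to at most $eK\omega_{i+1}$.

For large $n$, the Taylor polynomial of $f_0$ on $A$, rescaled and normalized, takes values in $[1/2,2]$. So some shape in $\mathcal V$ gives a density $q_A$ on $A$ with

$$\|q_A/f_0(\cdot\mid A)-1\|_\infty\lesssim2^{-Js}+1/n\lesssim2^{-Js}.$$

Let $\zeta^*$ put this shape on $A$ and leave all other labels blank. Its odds are $\omega_i$, and its likelihood ratio $\ell^*$ does not depend on $\varrho$. By the choice of $J$,

$$\mathbb E_{P_0}(1/\ell^*)=\Big(1+P_0(A)\int_A\frac{(f_0(\cdot\mid A)-q_A)^2}{q_A}\Big)^n\le\exp\big(Cn2^{-J(d+2s)}\big)\lesssim1.$$

The posterior probability that $\zeta$ is bad is at most $\min(1,X/\ell^*)\le\sqrt{X/\ell^*}$, where

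$$X=\omega_i^{-1}\sum_\varrho\sum_{\zeta\text{ bad}}o(\zeta)\ell(\zeta,\varrho),\qquad\mathbb E_{P_0}X\le eK^2n^{-\kappa}.$$

By Cauchy–Schwarz, its expectation is $O(Kn^{-\kappa/2})$. There are at most $K$ cubes $A$, so the total is $O(K^2n^{-\kappa/2})=O(n^{-4})$. ∎

## 7 Conclusions

A Wasserstein guarantee does not require a conjugate prior. Any prior on densities can be changed by an arbitrarily small amount in total variation so that its posterior, wherever it is defined, fits the data at every dyadic scale. This gives minimax rates over unconstrained and low entropy classes, exactly for $k>2p$ and up to logarithmic factors otherwise. Under Assumption 1, it also turns a Hellinger rate into a faster Wasserstein rate. Inequality (8) uses nothing special about dyadic sets, so other families of reweightings may serve other losses.

Three matters remain open. For $d\ge3$ and $p\ge2d/(d-2)$, we obtain adaptation to smoothness only up to logarithms, with a prior that depends on $n$ and on an upper bound for $s$. For a smooth density on an unknown manifold, our results adapt to the dimension but do not exploit the smoothness. Finally, we have not studied the cost of sampling from these posteriors.

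## 8 Appendix

### 8.1 Condition (4) Makes the Posterior Defined

Let $\Theta(q)=\sup q/\inf q$. Since $q\ge1/\Theta(q)$, the marginal likelihood is positive.

Reweightings commute, so for fixed $i$ we may first apply those with $\tau(S)\le i$. Their product is constant on boxes of depth $i$, and the resulting density is at most $2^i\Theta(q)$. Each of the other $M'$ reweightings multiplies the density by at most $2$. Hence $\mathcal L(f)\le(2^i\Theta(q))^n2^{nM'}$.

The variable $M'$ is independent of $q$, and

$$\mathbb E\,2^{nM'}=(1-\eta)\sum_{m\ge0}\eta^m\big(1+(2^n-1)\,w\{\tau(S)>i\}\big)^m.$$

This is finite for large $i$. ∎

### 8.2 Proof of Proposition 1

Given $n$, choose $j\ge5$ with $n^22^{-jd}\le1/n$. In each cube of $\mathcal D_j$, select one of its four grandchild boxes, independently and uniformly. Let $U$ be their union and let $f_0=4\cdot1_U$.

Average the law of the sample over $U$. On the event that the observations fall in distinct cubes, this average agrees with the law of a uniform sample. The two laws are thus within total variation $1/n$. Under uniform sampling, the marginal density $m_{G_n}$ has mean one. So some choice $U_n$ gives $P_0^n(m_{G_n}>n)\le2/n$.

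Let $q_n$ equal $6\cdot1_{U_n}$ on $\{x_1<1/2\}$ and $2\cdot1_{U_n}$ elsewhere. Put

$$\Lambda=\sum_{n\ge1}\frac{\delta_{q_n}}{n(n+1)}.$$

Under $f_0=4\cdot1_{U_n}$ we have $\mathcal L(q_n)\ge2^n$. With probability at least $1-2/n$, the posterior weight of $G_n$ is therefore $O(n^32^{-n})$.

Under every atom of $\Lambda$, the mean of $x_1$ is within $1/32$ of $3/8$. Under $P_0$ it is within $1/32$ of $1/2$. Every atom is thus at $W_1$ distance at least $1/16$ from $P_0$. ∎

### 8.3 Proof of Proposition 2

The argument is of the kind used by Farrell (1964) for sequential tests. Let $Z_n$ be the marginal density of the sample divided by its density under $Q_0$. Then $\tilde\Pi_n(\{Q_0\})=\pi_0/Z_n$. Under $Q_0$, the sequence $Z_n$ is a nonnegative supermartingale started at one. So $T=\inf\{n:Z_n\ge8\}$ satisfies $Q_0(T<\infty)\le1/8$.

Put $n_i=2^{i^2}$, and let $\mathbb Q_i$ be the law of an i.i.d. sequence from $Q_{\theta_{n_i}}$. Suppose that $\mathbb Q_i(Z_{n_i}\ge8)\ge3/4$ for all large $i$.

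The likelihood ratio of $Q_\theta^n$ to $Q_0^n$ has second moment $(1+\theta^2)^n$, and $n_{i-1}\theta_{n_i}^2\to0$. Hence $\mathbb Q_i(T\le n_{i-1})\le1/8+o(1)$. For large $i$ it follows that $\mathbb Q_i(n_{i-1}<T\le n_i)\ge1/2$. By Cauchy–Schwarz,

$$Q_0(n_{i-1}<T\le n_i)\ge\tfrac14e^{-n_i\theta_{n_i}^2}=\tfrac14(\log n_i)^{-1/2}\ge\frac1{4i}.$$

These events are disjoint, which is a contradiction.

For infinitely many $n$ we therefore have $\tilde\Pi_n(\{Q_0\})>\pi_0/8$ with $Q_{\theta_n}$-probability more than $1/4$. Finally, a coupling of $Q_0$ and $Q_\theta$ must move mass $\theta/2$ over a distance of at least $1/2$. So $W_p^p(Q_0,Q_\theta)\ge2^{-p-1}\theta$. ∎
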